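# The Price of Collapsing a Dataset Graph in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private (DP) mechanisms are often designed on a summary of the dataset, such as a tally, and then pulled back to the datasets. We study the *price* of this simplification: the factor by which the budget $\epsilon$ must grow before mechanisms that see only the summary match the optimal worst-case risk for every loss function of the summary. For finite dataset graphs, the price is determined by a system of linear inequalities, and one sampling rule attains it for all losses at once. Nothing is lost exactly when the summary has a random inverse that sends neighbors to neighbors. If paths can be lifted, the price is at most $2k$ for $k$ outputs, and $O(\log N)$ for $N$ summaries and $\epsilon\le1$. Both orders are attained.

We then treat linear queries on real-valued histograms of size at most $n$, under pure DP for the $\ell_1$ distance, with answers in the inner half of their range. For every workload of rank $d\le\epsilon n$, the price lies between $\frac12\rho(O(d^2\epsilon n\log 2\epsilon n))$ and $49\rho(\epsilon n)$, where $\rho(m)$ is the factor within which $m$ record types approximate the sensitivity polytope. For marginals of fixed order $w$ on $b$ attributes and $\epsilon n\ge b^{3w}$, the price is $\Theta((1+b/\log\epsilon n)^{w/2})$. It is therefore bounded only when $\epsilon n$ is exponential in $b$.

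## I. Introduction

Many differentially private mechanisms [1] first compute a query exactly and then randomize the result. Such mechanisms are called *oblivious*. They are convenient because the set of query values is usually much smaller than the set of datasets.

D'Oliveira, Médard and Sadeghi [2] describe this practice in the language of graphs. Datasets are vertices, neighboring datasets share an edge, and a morphism collapses the dataset graph onto a smaller one. A mechanism on the smaller graph pulls back to an equally private mechanism on the datasets. They prove that the optimal binary mechanism with a homogeneous boundary is a pullback from a line. They also ask whether collapsing costs optimality, and how mechanisms can be imported and exported optimally between families of datasets.

The answers known to us are positive results for particular settings. Torkamani et al. [3] allow arbitrary boundary values for binary outputs, and Gu et al. [4] prove optimality of the pullback from lines for any number of ranked outputs and homogeneous boundaries. For a count, averaging over the datasets with that count loses nothing [5], [6]. For the estimation of linear queries, mechanisms can be made oblivious at a constant cost in $\epsilon$ when datasets are sufficiently large relative to the number of record types [7], [8]. Here we consider general morphisms and all losses, and we obtain necessary conditions as well as sufficient ones.

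An election shows why collapsing can be expensive. Suppose that $n$ voters each answer $b$ yes-or-no questions, and an analyst asks for a randomly signed sum of the $b$ margins. A mechanism that sees only the margins must guard against the ballot that matches every sign, which moves the answer by $b$. A mechanism that sees the ballots can discard those that move the answer by more than about $\sqrt{b\log n}$. For any fixed election it is unlikely to discard anything, so it gets the same accuracy from a far smaller budget. The ballots help even though the correct answer depends only on the margins. We show that, in the model of Section V, this effect accounts for the price of every linear workload, up to the slack stated there.

### A. Summary of Results

The first three items concern finite graphs.

- Theorem 1 determines the price of every morphism. An optimal export samples a dataset with the given summary and runs the original mechanism on it. The sampling rule depends on neither the mechanism nor the loss.
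- Theorem 2 shows that a morphism loses nothing if and only if it has a *random section*. This condition does not involve $\epsilon$. For binary outputs, it is necessary and sufficient that distances be preserved (Theorem 3). The two conditions already differ for a sum of grades in $\{0,1,2,3\}$.
- For morphisms that lift paths, the price is at most $2k$ with $k$ outputs (Theorem 4), and $O(\log N)$ with $N$ summaries and $\epsilon\le1$ (Theorem 5). One family of examples attains both orders (Theorem 6).
- For linear queries on real-valued histograms under pure DP, Theorems 7 and 8 bound the price above and below by the same geometric quantity. They assume that $\epsilon n$ is at least the rank and that answers lie in the inner half of their range. Corollary 1 evaluates the price for marginals. Corollary 2 obtains an exact limit, given by a distortion-rate function, for mechanisms private on all histograms when a negligible error is allowed.

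## II. Setting

In Sections III and IV, a family of datasets is a finite connected graph with its shortest-path distance. In Section V, it is a compact convex subset of a normed space. Logarithms are natural, and $C$ denotes absolute constants.

**Definition 1.** A function $p\ge0$ on a family $\mathcal D$ is *$\epsilon$-smooth* if $p(x)\le e^{\epsilon\operatorname{dist}(x,y)}p(y)$ for all $x,y$. A mechanism $\mathcal M$ assigns to each $x\in\mathcal D$ a distribution $\mathcal M(\cdot|x)$ on a finite set $\mathcal V$. It is *$\epsilon$-DP* if $\mathcal M(v|\cdot)$ is $\epsilon$-smooth for each $v\in\mathcal V$.

On a graph it suffices to check neighbors $x\sim y$, so this is the usual definition. A mechanism on a graph is $(\epsilon,\delta)$-DP if $\mathcal M(E|x)\le e^\epsilon\mathcal M(E|y)+\delta$ for all $x\sim y$ and $E\subseteq\mathcal V$.

**Definition 2.** A *morphism* $g:\mathcal D\to\mathcal Z$ is a map that does not increase distances. We always take $g$ to be onto, and call $F_z=g^{-1}(z)$ the *fiber* of the summary $z$.

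For graphs this is the notion of [2]. If $\mathcal M'$ is $\epsilon$-DP on $\mathcal Z$, its pullback $\mathcal M'\circ g$ is $\epsilon$-DP on $\mathcal D$. Our subject is the opposite direction.

**Definition 3.** Let $\mathcal M$ be a mechanism on $\mathcal D$, and let $C_z$ be the convex hull of $\{\mathcal M(\cdot|x):x\in F_z\}$. An *export* of $\mathcal M$ is a mechanism $\mathcal M'$ on $\mathcal Z$ with $\mathcal M'(\cdot|z)\in C_z$ for all $z$.

For $\epsilon>0$, let $\Pi_k(g,\epsilon)$ be the least $P$ such that every $\epsilon$-DP mechanism with $k$ outputs has a $P\epsilon$-DP export. The *price* of $g$ is $\Pi(g,\epsilon)=\sup_k\Pi_k(g,\epsilon)$.

**Remark 1.** For a bounded loss $\ell:\mathcal Z\times\mathcal V\to\mathbb R$, the optimal worst-case risk is
$$R_{\mathcal D}(\ell,\epsilon)=\inf_{\mathcal M\ \epsilon\text{-DP}}\ \sup_{x\in\mathcal D}\ \sum_v\mathcal M(v|x)\,\ell(g(x),v).$$
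Define $R_{\mathcal Z}$ in the same way for mechanisms on $\mathcal Z$. By Lemma 1 in the Appendix, $\Pi_k(g,\epsilon)\le P$ if and only if $R_{\mathcal Z}(\ell,P\epsilon)\le R_{\mathcal D}(\ell,\epsilon)$ for every loss with $k$ outputs. In particular, $\Pi\le1$ says that every loss has an optimal mechanism that is a pullback.

## III. Exporting Mechanisms by Sampling

A *sampling rule* $\nu$ consists of a distribution $\nu_z$ on each fiber. It gives every mechanism an export, namely $\mathcal M^\nu(v|z)=\mathbb E_{x\sim\nu_z}\mathcal M(v|x)$. Definition 3 allows a different rule for each mechanism, but our first result shows that one rule is enough.

**Theorem 1.** *Let $g$ be a morphism of finite graphs, $\epsilon>0$ and $\epsilon'\ge0$. Then $\Pi(g,\epsilon)\le\epsilon'/\epsilon$ if and only if there are a sampling rule $\nu$ and, for each ordered pair $z\sim z'$, a function $\pi\ge0$ on $F_z\times F_{z'}$ such that, for all $x\in F_z$ and $y\in F_{z'}$,*
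$$\sum_{y'}\pi(x,y')=\nu_z(x),\qquad \sum_{x'}\pi(x',y)\,e^{\epsilon\operatorname{dist}(x',y)}\le e^{\epsilon'}\nu_{z'}(y).\tag{1}$$
*In that case $\mathcal M^\nu$ is $\epsilon'$-DP for every $\epsilon$-DP mechanism $\mathcal M$.*

*Proof.* We first show that, for fixed $\nu$ and $z\sim z'$, system (1) is solvable if and only if
$$\mathbb E_{\nu_z}p\le e^{\epsilon'}\,\mathbb E_{\nu_{z'}}p\quad\text{for every $\epsilon$-smooth }p.\tag{2}$$
Given (1),
$$\mathbb E_{\nu_z}p=\sum_{x,y}\pi(x,y)p(x)\le\sum_{x,y}\pi(x,y)e^{\epsilon\operatorname{dist}(x,y)}p(y)\le e^{\epsilon'}\mathbb E_{\nu_{z'}}p.$$
If (1) has no solution, Farkas' lemma gives $\beta\ge0$ on $F_{z'}$ with
$$\sum_x\nu_z(x)\min_{y\in F_{z'}}\beta(y)e^{\epsilon\operatorname{dist}(x,y)}>e^{\epsilon'}\mathbb E_{\nu_{z'}}\beta.$$
The minimum is an $\epsilon$-smooth function of $x\in\mathcal D$ that is at most $\beta$ on $F_{z'}$. It therefore violates (2).

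If (2) holds on every edge, applying it to $p=\mathcal M(v|\cdot)$ shows that $\mathcal M^\nu$ is $\epsilon'$-DP.

Conversely, suppose $\Pi(g,\epsilon)\le\epsilon'/\epsilon$. The $\epsilon$-smooth functions form a polyhedral cone. Choose generators $p_1,\dots,p_J$, scaled to be at most $1/2$. Each $1-p_j$ is also $\epsilon$-smooth, because for $x\sim y$,
$$1-p_j(x)\le1-e^{-\epsilon}p_j(y)\le e^\epsilon(1-p_j(y)).$$
Let $\mathcal M$ output a uniform index $j$ and a bit that equals $1$ with probability $p_j(x)$. This mechanism is $\epsilon$-DP, so it has an $\epsilon'$-DP export, which is $\mathcal M^\nu$ for some $\nu$. Privacy of the output $(j,1)$ is inequality (2) for $p_j$. By linearity, (2) holds on the whole cone. ∎

**Remark 2.** Condition (2) is a bound in a multiplicative Kantorovich distance of the kind introduced in [9]. It also covers approximate privacy. If $\mathcal M$ is $(\epsilon,\delta)$-DP, then $\mathcal M(E|\cdot)+\delta/(e^\epsilon-1)$ is $\epsilon$-smooth. Hence $\mathcal M^\nu$ is $(\epsilon',\delta')$-DP with $\delta'=\delta(e^{\epsilon'}-1)/(e^\epsilon-1)$.

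**Definition 4.** A *random section* is a sampling rule such that, whenever $z\sim z'$, some coupling of $\nu_z$ and $\nu_{z'}$ is supported on pairs of neighbors.

**Theorem 2.** *For a morphism of finite graphs, the following are equivalent.*

1. *$\Pi(g,\epsilon)\le1$ for some $\epsilon>0$.*
2. *The morphism $g$ has a random section.*
3. *For all $\epsilon,\delta\ge0$, every $(\epsilon,\delta)$-DP mechanism has an $(\epsilon,\delta)$-DP export.*

*Proof.* Assume the first statement, and solve (1) with $\epsilon'=\epsilon$. Summing over $y$ gives $\sum_{x,y}\pi(x,y)e^{\epsilon\operatorname{dist}(x,y)}\le e^\epsilon$. The function $\pi$ has total mass one, and points in distinct fibers are at distance at least one. So $\pi$ is supported on neighbors, and every inequality in (1) is an equality. Thus $\pi$ is a coupling as in Definition 4.

The second statement implies the third by averaging the privacy inequality over the coupling. The third clearly implies the first. ∎

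Binary outputs require much less. The sufficiency part of the next result is the shortest-path construction of [2], [3].

**Theorem 3.** *For a morphism of finite graphs and $\epsilon>0$, we have $\Pi_2(g,\epsilon)\le1$ if and only if $\operatorname{dist}(F_z,F_{z'})=\operatorname{dist}(z,z')$ for all $z,z'$.*

*Proof.* Describe a binary mechanism by the probability $p$ of its first output. It is $\epsilon$-DP exactly when $p(x)\le U(p(y))$ for all $x\sim y$, where $U(s)=\min\{e^\epsilon s,\,1-e^{-\epsilon}(1-s)\}$. The map $U$ is increasing, and $s<U(s)<1$ on $(0,1)$. Write $U^j$ for its iterates.

Suppose distances are preserved. Let $a_z$ and $b_z$ be the minimum and maximum of $p$ on $F_z$. A closest pair of points in two fibers gives $a_z\le U^{\operatorname{dist}(z,z')}(b_{z'})$. Hence $p'(z)=\min_{z'}U^{\operatorname{dist}(z,z')}(b_{z'})$ lies in $[a_z,b_z]$, and it is $\epsilon$-DP by the triangle inequality.

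Suppose instead that $\operatorname{dist}(F_z,F_{z'})>j=\operatorname{dist}(z,z')$. The mechanism $p(x)=U^{\operatorname{dist}(x,F_{z'})}(1/2)$ is $\epsilon$-DP. Every export has $p'(z')=1/2$ and $p'(z)>U^j(1/2)$, so none is $\epsilon$-DP. ∎

**Example 1.** Let $n\ge2$ people each give a grade in $\{0,\dots,m\}$, with neighbors differing in one grade. Let $g$ be the sum, and join sums that differ by at most $m$. The distance between two fibers is $\lceil|z-z'|/m\rceil$, so binary functions lose nothing.

For $m=1$, the uniform distributions on the fibers form a random section. For $m=2$, take $\lfloor z/2\rfloor$ twos, a one if $z$ is odd, and zeros elsewhere, in uniformly random order. The multisets for neighboring sums differ in one element, so this is again a random section.

For $m\ge3$ there is none. The fiber of $0$ is a single point, so for $1\le j\le m$ the distribution $\nu_j$ would be supported on datasets whose only nonzero grade is $j$. A dataset in the support of $\nu_{m+1}$ would neighbor one of these for every $j$. It would then have exactly two nonzero grades, and these would include all of $1,\dots,m$. Thus, for every $\epsilon>0$, there is a loss function of the sum for which no oblivious mechanism is optimal.

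## IV. Morphisms That Lift Paths

In Example 1, some datasets cannot realize every possible change of the sum. We now examine what remains of the price when this obstacle is absent.

**Definition 5.** A morphism *lifts paths* if, for every $x\in\mathcal D$ and every $z\sim g(x)$, some neighbor of $x$ lies in $F_z$.

Under this condition the convex sets $C_z$ move slowly with $z$, and an export must select a slowly moving point in each. In Euclidean space this is done by the Steiner point, the average maximizer of a random linear function [10]. We use the same idea with a logarithmic objective, which controls ratios of probabilities.

**Theorem 4.** *If a morphism of finite graphs lifts paths, then $\Pi_k(g,\epsilon)\le2k$ for every $\epsilon>0$.*

*Proof.* Let $\mathcal M$ be $\epsilon$-DP. After discarding outputs that never occur, all its probabilities are positive. For $c\in(0,\infty)^k$, put
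$$H_z(c)=\max_{p\in C_z}\sum_vc_v\log p_v,$$
and let $p^z(c)$ be the unique maximizer. Our export is $\mathcal M'(\cdot|z)=\mathbb E\,p^z(c)$, where the $c_v$ are independent exponential variables of mean one.

The function $H_z$ is convex and Lipschitz, and $\partial H_z/\partial c_v=\log p^z_v(c)$ by the envelope theorem. Hence $p_v^z(c)$ is nondecreasing in $c_v$. Fix $z\sim z'$ and let $G=H_z-H_{z'}$. By path lifting, each point of $C_z$ is coordinatewise within a factor $e^\epsilon$ of a point of $C_{z'}$, and conversely. Therefore $|G(c)|\le\epsilon\|c\|_1$.

The logarithmic mean $\Lambda(a,a')=\int_0^1a^s(a')^{1-s}ds$ is increasing and concave, and $a-a'=\Lambda(a,a')(\log a-\log a')$. Fix $v$ and set $L(c)=\Lambda(p_v^z(c),p_v^{z'}(c))$, so that
$$p^z_v-p^{z'}_v=L\,\frac{\partial G}{\partial c_v}.$$
Fix the other coordinates and write $u=c_v$. For every $a\ge0$, integration by parts gives
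$$\left|\int_a^\infty e^{-u}G'(u)\,du\right|=\left|\int_a^\infty e^{-u}\big(G(u)-G(a)\big)du\right|\le2\epsilon\int_a^\infty e^{-u}\|c\|_1\,du.$$
Since $L$ is nonnegative and nondecreasing in $u$, it is a nonnegative mixture of indicators of half-lines $(a,\infty)$. It follows that
$$|\mathbb E p_v^z-\mathbb E p_v^{z'}|\le2\epsilon\,\mathbb E\big[\|c\|_1L(c)\big].$$
Now $L$ depends only on $c/\|c\|_1$, which is independent of $\|c\|_1$, and $\mathbb E\|c\|_1=k$. By Jensen's inequality, the right side is at most $2k\epsilon\,\Lambda(\mathbb E p^z_v,\mathbb E p^{z'}_v)$. Dividing by this mean gives $|\log\mathcal M'(v|z)-\log\mathcal M'(v|z')|\le2k\epsilon$. ∎

Our second bound does not depend on the number of outputs. It uses the theorem of Fakcharoenphol, Rao and Talwar [11]: every metric space with $N\ge2$ points carries a random ultrametric $u\ge\operatorname{dist}$ such that $\mathbb E\,u(z,z')\le C\log N\cdot\operatorname{dist}(z,z')$ for all $z,z'$. The ultrametric handles distances below $1/\epsilon$. Larger distances are handled by a center drawn with the exponential mechanism [12].

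**Theorem 5.** *If a morphism of finite graphs lifts paths, $|\mathcal Z|=N\ge2$ and $0<\epsilon\le1$, then $\Pi(g,\epsilon)\le C\log N$.*

*Proof.* By lifting shortest paths, fix points $\tau(x,z)\in F_z$ with $\operatorname{dist}(x,\tau(x,z))\le\operatorname{dist}(g(x),z)$. We build a sampling rule and verify (2) for an arbitrary $\epsilon$-smooth $p$. Write $r_{cz}=\operatorname{dist}(c,z)$.

*Starting points.* Consider the Markov chain on $\mathcal D$ that moves from $x$ to $\tau(x,c)$, with $c$ uniform in $\mathcal Z$. Let $\sigma$ be a stationary distribution, and let $\sigma_c$ be the law of $\tau(X,c)$ for $X\sim\sigma$. Then $\sigma=\frac1N\sum_c\sigma_c$. The averages $A_c=\mathbb E_{\sigma_c}p$ satisfy
$$A_z=\frac1N\sum_c\mathbb E_{X\sim\sigma_c}\,p(\tau(X,z))\ge\frac1N\sum_ce^{-\epsilon r_{cz}}A_c.\tag{3}$$

*Descent to $z$.* Let $J=\lfloor\log_2(1/\epsilon)\rfloor$ and draw the ultrametric $u$. For $0\le j\le J$, let $z_j$ be the first element, in a fixed order, of the class $\{y:u(y,z)<2^j\}$. Then $z_0=z$, and both $\operatorname{dist}(z,z_j)$ and $\operatorname{dist}(z_{j-1},z_j)$ are less than $2^j$.

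Given a center $c$, draw $X\sim\sigma_c$ independently of $u$. Use $\tau$ to move $X$ to the fibers of $z_J,z_{J-1},\dots,z_0$ in turn. Call the result $Y_z\in F_z$, and put $q_c(z)=\mathbb E\,p(Y_z)$. Since $\operatorname{dist}(X,Y_z)\le r_{cz}+3/\epsilon$,
$$q_c(z)\ge e^{-\epsilon r_{cz}-3}A_c.\tag{4}$$

For $z\sim z'$, we claim that
$$p(Y_z)-p(Y_{z'})\le8\epsilon\,u(z,z')\,p(Y_z).$$
If $u(z,z')\ge2^J$, this holds because $8\epsilon u(z,z')\ge1$. Otherwise $2^{j-1}\le u(z,z')<2^j$ for some $1\le j\le J$. The two descents then agree down to level $j$, so $\operatorname{dist}(Y_z,Y_{z'})\le2^{j+2}\le8u(z,z')$. The claim follows from $1-e^{-s}\le s$. Since $p(Y_z)\le e^{\epsilon r_{cz'}+4}p(X)$, taking expectations gives
$$q_c(z)\le q_c(z')+C\epsilon\log N\cdot e^{\epsilon r_{cz'}}A_c.\tag{5}$$

*Choice of center.* Let $\lambda=\epsilon(2+\log N)$. Draw $c$ with probability proportional to $e^{-\lambda r_{cz}}$, and let $\nu_z$ be the resulting law of $Y_z$. Put $q(z)=\sum_ce^{-\lambda r_{cz}}q_c(z)$. For every $z$,
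$$\sum_ce^{(\epsilon-\lambda)r_{cz}}A_c\le(e^5+e^3)\,q(z).\tag{6}$$
Indeed, by (4), the terms with $r_{cz}\le1/\epsilon$ contribute at most $e^5q(z)$. The remaining terms have $e^{(\epsilon-\lambda)r_{cz}}\le e^{-\epsilon r_{cz}}/N$. By (3) and (4), they contribute at most $A_z\le e^3q_z(z)\le e^3q(z)$.

Combining (5) with (6) at $z'$,
$$q(z)\le e^\lambda\sum_ce^{-\lambda r_{cz'}}q_c(z)\le e^\lambda(1+C\epsilon\log N)\,q(z').$$
The normalizing sum $\sum_ce^{-\lambda r_{cz}}$ is $\lambda$-smooth. Hence (2) holds with $\epsilon'=2\lambda+C\epsilon\log N$. ∎

To show that both bounds are tight, we attach to each summary a slowly changing approximate copy of it.

**Theorem 6.** *For every integer $m\ge8$, there is a path-lifting morphism of finite graphs onto the cube $\{\pm1\}^m$ such that $\Pi_{2m}(g,\epsilon)\ge m/16$ for all $0<\epsilon\le8/m$.*

*Proof.* Let $\mathcal D$ consist of the pairs $(z,y)\in\{\pm1\}^m\times\{-m,\dots,m\}^m$ whose *deficit* $\sum_i(m-y_iz_i)$ is at most $m^2/2$. Distinct pairs are neighbors if $z,z'$ differ in at most one place and $\|y-y'\|_\infty\le8$. Let $g(z,y)=z$.

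Flipping one coordinate of $z$ to obtain $z'$ raises the deficit by at most $2m$. Now move each $y_i$ toward $mz_i'$ by $8$, stopping on arrival. Each term of the deficit lies in $[0,2m]$, so it is multiplied by at most $1-4/m$. The new deficit is at most $(1-4/m)(m^2/2+2m)<m^2/2$. Thus $g$ lifts paths. The same moves without a flip connect each fiber.

Let $s=\epsilon m/8\le1$. The mechanism outputs a uniform index $i$ and a sign $B$ of mean $sy_i/(2m)$. Its probabilities are proportional to $1\pm sy_i/(2m)$. These numbers are at least $1/2$ and change by at most $4s/m$ along an edge, so the mechanism is $\epsilon$-DP.

On every dataset, $\Pr[B=z_i]\ge\frac12(1+s/4)$, and every export $\mathcal M'$ inherits this bound. Suppose $\mathcal M'$ is $\epsilon'$-DP, and let $z^{(i)}$ be $z$ with coordinate $i$ flipped. Summing $\mathcal M'(i,z_i|z)\le e^{\epsilon'}\mathcal M'(i,z_i|z^{(i)})$ over $z$ and $i$ gives $1+s/4\le e^{\epsilon'}(1-s/4)$. Hence $\epsilon'\ge s/2=\epsilon m/16$. ∎

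## V. Linear Queries

We now represent datasets by real-valued histograms, as in [13], [14]. Let $\mathcal U$ be a finite set of record types. A workload is a matrix $Q\in\mathbb R^{d\times\mathcal U}$ with columns $a_i$, and we delete redundant rows so that its rank is $d$. Its *sensitivity polytope* is $K=\operatorname{conv}\{\pm a_i\}$, the unit ball of a norm $\|\cdot\|_K$. We take
$$\mathcal Z=\tfrac n2K,\qquad\mathcal D=\{x\in\mathbb R^{\mathcal U}:\|x\|_1\le n,\ Qx\in\mathcal Z\},\qquad g(x)=Qx,$$
with distances given by $\|\cdot\|_K$ and $\|\cdot\|_1$. Throughout, $t=\epsilon n$.

The fibers of $z$ and $z'$ are at distance exactly $\|z-z'\|_K$. To see this, add and subtract a smallest histogram for $(z-z')/2$ from a smallest histogram for $(z+z')/2$. Thus the $\epsilon'$-DP mechanisms on $\mathcal Z$ are exactly the $\epsilon'$-DP mechanisms on $\mathcal D$ that depend only on $Qx$.

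**Definition 6.** Let $\rho(m)$ be the least $\rho$ such that $K\subseteq\rho\operatorname{conv}\{\pm a_i:i\in S\}$ for some $S\subseteq\mathcal U$ with $|S|\le m$. Equivalently,
$$\max_{i\in\mathcal U}|\langle\theta,a_i\rangle|\le\rho\max_{i\in S}|\langle\theta,a_i\rangle|\quad\text{for all }\theta\in\mathbb R^d.$$

The function $\rho$ is nonincreasing. It is infinite for $m<d$, and $1\le\rho(m)\le d$ for $m\ge d$ by Lemma 3.

For the upper bound, we hide a change of the answer inside a random histogram. This is the idea behind the reductions in [7], [8]. We apply it only to the record types in $S$, and truncate it to respect the size bound.

**Theorem 7.** *Let $t\ge d$ and $0<\eta<1$.*

1. *$\Pi(g,\epsilon)\le49\rho(t)$.*
2. *If $\mathcal M$ is $\epsilon$-DP on all of $\mathbb R^{\mathcal U}$ and $\eta t\ge16d$, then some $(1+\eta)\rho(\eta t/16)\epsilon$-DP mechanism on $\mathcal Z$ is, at every $z$, within total variation distance $e^{-\eta t/16}$ of an export of $\mathcal M|_{\mathcal D}$.*

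*Proof.* Let $S$ attain $\rho=\rho(m)$, where $m=t$ in the first part and $m=\eta t/16$ in the second. For $y\in\mathbb R^d$, measurably choose $\xi(y)$ with $Q\xi(y)=y$ and $\|\xi(y)\|_1=\|y\|_K$. For $W\in\mathbb R^S$, put
$$X_z(W)=\xi(z-QW)+W.$$
Then $X_z(W)\in F_z$ whenever $W$ lies in $\Omega=\{\|W\|_1\le n/4\}$. Given $z,z'$, choose $u\in\mathbb R^S$ with $Qu=z'-z$ and $s=\|u\|_1\le\rho\|z-z'\|_K$. Then
$$X_{z'}(W+u)=X_z(W)+u.\tag{7}$$

For the second part, draw $W$ with density proportional to $e^{-\eta\epsilon\|W\|_1}$ and run $\mathcal M$ on $X_z(W)$. Shifting $W$ by $u$ changes its density by a factor of at most $e^{\eta\epsilon s}$. By (7), the output probabilities change by a factor of at most $e^{\epsilon s}$. This proves the privacy claim. Conditioning on $W\in\Omega$ gives an export, and Markov's inequality for $e^{\eta\epsilon\|W\|_1/2}$ gives
$$\Pr[W\notin\Omega]\le2^me^{-\eta t/8}\le e^{-\eta t/16}.$$

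For the first part, let $\beta=e^{-6t}$ and draw $W$ with density proportional to
$$\phi(W)=\max\{e^{-24\epsilon\|W\|_1}-\beta,\,0\},$$
which is supported on $\Omega$. For an $\epsilon$-smooth $p$ on $\mathcal D$, let $q(z)=\int_\Omega\phi(W)p(X_z(W))\,dW$. Since $\phi+\beta$ is $24\epsilon$-smooth,
$$\phi(W)\le e^{24\epsilon s}\phi(W+u)+(e^{24\epsilon s}-1)\beta.$$
Together with (7), this gives
$$q(z)\le e^{25\epsilon s}q(z')+(e^{24\epsilon s}-1)\,\beta\operatorname{vol}(\Omega)\max p.$$
On $\Omega/2$ we have $\phi\ge\beta(e^{3t}-1)$. Also $\min p\ge e^{-2t}\max p$, since $\mathcal D$ has diameter at most $2n$. As $t\ge1$,
$$q(z')\ge2^{-t}(e^{3t}-1)e^{-2t}\,\beta\operatorname{vol}(\Omega)\max p\ge\beta\operatorname{vol}(\Omega)\max p.$$
Therefore $q(z)\le(e^{25\epsilon s}+e^{24\epsilon s}-1)q(z')\le e^{49\epsilon s}q(z')$. Taking $p=\mathcal M(v|\cdot)$ finishes the proof. ∎

The converse turns the election of the Introduction into a construction for every workload. Clipping after a random rotation is a familiar device in private mean estimation [15]. For a general workload, we find the right random direction by combining the minimax theorem with the net theorem, as is done for geometric hitting sets [16].

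**Theorem 8.** *Let $t\ge d$, $0<\eta<1$ and $m=C\eta^{-2}d^2t\log(2t/\eta)$, with $C$ a sufficiently large absolute constant. There is a mechanism $\mathcal M$, $\epsilon$-DP on all of $\mathbb R^{\mathcal U}$, with the following property. If an $\epsilon'$-DP mechanism on $\mathcal Z$ is, at every $z$, within total variation distance $\eta^2/400$ of an export of $\mathcal M|_{\mathcal D}$, then*
$$\epsilon'\ge(1-\eta)\rho(m)\,\epsilon.$$

*Proof.* Put $P=\rho(m)\in[1,d]$, $\kappa=\eta^2/400$ and $\gamma=\kappa/(dt)$.

*A random direction.* For $\theta$ normalized by $\max_i|\langle\theta,a_i\rangle|=1$, let
$$H_\theta=\{i:|\langle\theta,a_i\rangle|>1/P\}.$$
No set of at most $m$ record types meets every $H_\theta$, since by compactness this would give $\rho(m)<P$. If some distribution on $\mathcal U$ gave every $H_\theta$ mass at least $\gamma$, Lemma 2 would produce such a set. So each distribution on $\mathcal U$ gives some $H_\theta$ mass less than $\gamma$. There are only finitely many distinct sets $H_\theta$. By the minimax theorem, there is a finitely supported random $\theta$ with
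$$\Pr[i\in H_\theta]\le\gamma\quad\text{for every }i\in\mathcal U.$$

*The mechanism.* Discard the record types in $H_\theta$, and form
$$s_\theta(x)=\epsilon P\sum_{i\notin H_\theta}x_i\langle\theta,a_i\rangle.$$
This function is $\epsilon$-Lipschitz for the $\ell_1$ distance. For every $x\in\mathcal D$,
$$\mathbb E_\theta\big|s_\theta(x)-\epsilon P\langle\theta,Qx\rangle\big|\le\epsilon Pn\gamma\le\kappa.\tag{8}$$
Let $\psi(s)$ be the distance from $s$ to the nearest even integer, and let $f(s)=\frac12e^{-\psi(s)}$. Both $\log f$ and $\log(1-f)$ are $1$-Lipschitz. Put $h=1/\lceil4/\eta\rceil$, so that $\eta/5\le h\le\eta/4$.

The mechanism draws $\theta$ and an independent uniform phase $\varphi\in\{0,h,\dots,2-h\}$. It outputs both, along with a bit that equals $1$ with probability $f(s_\theta(x)+\varphi)$. It is $\epsilon$-DP.

*What an export must compute.* Let $\mathcal M'$ be a mechanism as in the statement. Let $q_z(\theta,\varphi)$ be $\mathcal M'(\theta,\varphi,1|z)/\Pr[\theta,\varphi]$, truncated to the range $[\frac1{2e},\frac12]$ of $f$. It is $\epsilon'$-smooth in $z$. Since $f$ is $\frac12$-Lipschitz, (8) and the total variation bound give
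$$\mathbb E_{\theta,\varphi}\big|q_z(\theta,\varphi)-f(\epsilon P\langle\theta,z\rangle+\varphi)\big|\le\tfrac12\kappa+2\kappa.$$
Define
$$E(z,\theta)=\mathbb E_\varphi\big|\log q_z(\theta,\varphi)-\log f(\epsilon P\langle\theta,z\rangle+\varphi)\big|.$$
The logarithm is $2e$-Lipschitz on the range of $f$, so $\mathbb E_\theta E(z,\theta)\le14\kappa$ for every $z\in\mathcal Z$.

*Two nearby answers.* For each $\theta$, choose $a_\theta\in K$ with $\langle\theta,a_\theta\rangle=1$. Let $r=h/(\epsilon P)$. Draw $z$ uniformly from $(n/2-r)K$, independently of $\theta$, and set $z'=z+ra_\theta\in\mathcal Z$. Since $2r/n=2h/(Pt)\le1/(2d)$, we have $(1-2r/n)^{-d}\le2$. Given $\theta$, each of $z$ and $z'$ therefore has density at most twice the uniform density on $\mathcal Z$. Consequently,
$$\mathbb E\big[E(z,\theta)+E(z',\theta)\big]\le56\kappa.$$

Passing from $z$ to $z'$ increases $s=\epsilon P\langle\theta,z\rangle$ by exactly $h$. The points $s+\varphi$ form a cycle of $2/h$ equally spaced points modulo $2$. On this cycle, $\psi$ takes a value at most $h/2$ and a value at least $1-h/2$. Hence
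$$\mathbb E_\varphi\big|\log f(s+h+\varphi)-\log f(s+\varphi)\big|\ge h(1-h).$$
On the other hand, $|\log q_{z'}-\log q_z|\le\epsilon'r$. The triangle inequality gives $h(1-h)\le\epsilon'r+56\kappa$, and so
$$\frac{\epsilon'}{\epsilon P}\ge1-h-\frac{56\kappa}h\ge1-\frac\eta4-\frac{7\eta}{10}\ge1-\eta.\qquad∎$$

Combining the two theorems gives our characterization for linear queries.

**Corollary 1.** *In the model of this section, every workload of rank $d\le t=\epsilon n$ satisfies*
$$\tfrac12\,\rho\big(Cd^2t\log2t\big)\ \le\ \Pi(g,\epsilon)\ \le\ 49\,\rho(t).$$
*In particular, $\Pi(g,\epsilon)\le49\sqrt d$ whenever $t\ge d^2$. For the workload of all marginals of order at most $w$ on $b\ge\max\{w,2\}$ binary attributes, and $t\ge b^{3w}$,*
$$\Pi(g,\epsilon)=\Theta\Big(\big(1+b/\log t\big)^{w/2}\Big),$$
*with constants depending only on $w\ge1$.*

*Proof.* Apply Theorem 7, Theorem 8 with $\eta=1/2$, and Lemma 3. Since $d\le t$, the two arguments of $\rho$ have logarithms of the same order in the last statement. ∎

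Thus, with polynomially many records and $\epsilon n\ge b^6$, a mechanism that sees only the two-way marginals needs a budget of order $b/\log b$ times larger for some loss function of those marginals.

The second part of Theorem 7 and Theorem 8 have the same leading constant. For the election in the Introduction, this identifies an exact limit.

**Corollary 2.** *Let the columns of $Q$ be all vectors in $\{\pm1\}^b$. Let $\Pi^*$ be the least $P$ such that every mechanism that is $\epsilon$-DP on $\mathbb R^{\mathcal U}$ has an export within total variation distance $1/t$, at every $z$, of a $P\epsilon$-DP mechanism. If $b\to\infty$ and $(\log t)/b\to R\in(0,\log2)$, then*
$$\Pi^*\to\frac1{1-2D(R)}.$$
*Here $D(R)\in(0,\frac12)$ is the distortion-rate function of a uniform bit: it solves $\log2-H(D)=R$, where $H$ is the binary entropy in nats.*

*Proof.* Fix $\eta$. For large $b$, we have $\eta t\ge16b$ and $e^{-\eta t/16}\le1/t\le\eta^2/400$. Theorems 7 and 8 then place $\Pi^*$ between $(1-\eta)\rho(m_1)$ and $(1+\eta)\rho(m_2)$, where both $m_1$ and $m_2$ are $e^{Rb+o(b)}$. Apply Lemma 3 and let $\eta\to0$. ∎

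**Remark 3.** Theorem 8 concerns pure privacy. Its proof compares answers along a direction that depends on the output $\theta$, and a positive $\delta$ can absorb the probability of any single $\theta$. We do not determine the price of linear queries under $(\epsilon,\delta)$-DP, for integer histograms, or for $\epsilon n<d$.

## Appendix

Lemma 1 relates exports to loss functions. Lemma 2 is the form of the net theorem that we need, and Lemma 3 collects the estimates of $\rho$.

**Lemma 1.** *We have $\Pi_k(g,\epsilon)\le P$ if and only if $R_{\mathcal Z}(\ell,P\epsilon)\le R_{\mathcal D}(\ell,\epsilon)$ for every bounded loss with $k$ outputs.*

*Proof.* The expected loss of an export at $z$ is an average of expected losses on $F_z$. This proves one direction.

For the other, suppose an $\epsilon$-DP mechanism $\mathcal M$ has no $P\epsilon$-DP export. Then $\prod_zC_z$ and the set of $P\epsilon$-DP mechanisms on $\mathcal Z$ are disjoint, convex, and compact in the product topology. A continuous linear functional strictly separates them, and it involves only finitely many $z$. So there are a loss $\ell$, zero at all other $z$, and a number $c>0$ such that every $P\epsilon$-DP mechanism $\mathcal M'$ satisfies
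$$\sum_z\langle\ell(z,\cdot),\mathcal M'(\cdot|z)\rangle\ge c+\sum_z\max_{p\in C_z}\langle\ell(z,\cdot),p\rangle.$$
Subtract a constant from each $\ell(z,\cdot)$ so that each maximum is zero. Then $R_{\mathcal D}(\ell,\epsilon)\le0<R_{\mathcal Z}(\ell,P\epsilon)$. ∎

**Lemma 2** ([17], [18]). *For any distribution on finitely many points $a_i\in\mathbb R^d$ and any $0<\gamma\le1/2$, some set of at most $C(d/\gamma)\log(1/\gamma)$ indices meets every set $\{i:|\langle\theta,a_i\rangle|>s\}$ of mass at least $\gamma$.*

This is the net theorem applied to unions of two half-spaces, which have VC dimension $O(d)$.

**Lemma 3.**

1. *Every workload of rank $d$ has $\rho(d)\le d$ and $\rho(d^2)\le\sqrt d$.*
2. *For the marginals in Corollary 1 and $m\ge b^{3w}$, we have $\rho(m)=\Theta((1+b/\log m)^{w/2})$, with constants depending only on $w$.*
3. *For the workload in Corollary 2, if $(\log m)/b\to R\in(0,\log2)$, then $\rho(m)\to1/(1-2D(R))$.*

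*Proof.* (1) Choose $d$ columns whose determinant has the largest absolute value. By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$. So $\rho(d)\le d$.

Next, choose coordinates in which the smallest ellipsoid containing $K$ is the unit ball. John's theorem [19] gives a set $S$ of at most $d(d+1)/2\le d^2$ columns of unit length, and weights $c_i\ge0$ summing to $d$, with $\sum_{i\in S}c_i\langle\theta,a_i\rangle^2=\|\theta\|_2^2$. Hence $\max_{i\in S}|\langle\theta,a_i\rangle|\ge\|\theta\|_2/\sqrt d$, which gives $\rho(d^2)\le\sqrt d$.

(2) Identify $\mathcal U$ with $\{\pm1\}^b$. The linear combinations of the queries are the polynomials of degree at most $w$. Let $S$ attain $\rho=\rho(m)$. For each $s\in\{\pm1\}^b$, the polynomial $y\mapsto(\langle s,y\rangle/b)^w$ shows that $|\langle s,y\rangle|\ge b\rho^{-1/w}$ for some $y\in S$. Taking $s$ uniform, Hoeffding's inequality gives $2m\exp(-b\rho^{-2/w}/2)\ge1$. Thus $\rho\ge(b/(2\log2m))^{w/2}$. Together with $\rho\ge1$, this is the lower bound.

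For the upper bound we may assume $m<2^b$, since otherwise $\rho(m)=1$. Put $\alpha_0=\sqrt{(\log m)/(8b)}<1$ and $\zeta=(\alpha_0/2)^w$. Let $f$ have degree at most $w$, with $\max|f|=|f(s)|=1$. Let $\mu_\alpha$ be the product distribution with mean $\alpha s$.

The mean $\mathbb E_{\mu_\alpha}f$ is a polynomial in $\alpha$ of degree at most $w$, with absolute value one at $\alpha=1$. By Chebyshev's bound on the growth of polynomials outside an interval, its absolute value is at least $\zeta$ at some $|\alpha|\le\alpha_0$. Hence $\mu_\alpha(|f|>\zeta/2)\ge\zeta/2$. The density of $\mu_\alpha$ with respect to the uniform distribution $\mu_0$ has second moment $(1+\alpha^2)^b\le m^{1/8}$. By the Cauchy–Schwarz inequality,
$$\mu_0(|f|>\zeta/2)\ge\frac{\zeta^2}{4m^{1/8}}.$$
Since $d\le(b+1)^w$, Lemma 2 gives a set meeting all such events, of size
$$O_w(b^{2w}m^{1/8}\log m)=O_w(m^{19/24}\log m).$$
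This is at most $m$ once $m$ exceeds a constant depending on $w$, and then $\rho(m)\le2/\zeta$. For smaller $m$, the rank is bounded in terms of $w$, and part (1) applies.

(3) Fix $0<D<1/2$. A Hamming ball of radius $Db$ has uniform measure $e^{-b(\log2-H(D))+o(b)}$. Suppose $\rho(m)\le1/(1-2D)$. Testing Definition 6 on sign vectors $\theta$ shows that $2m$ such balls cover the cube. So $m\ge e^{b(\log2-H(D))-o(b)}$.

Conversely, let $\|\theta\|_1=1$ and fix $0<\eta<1-2D$. Let $y$ be uniform in the ball of radius $Db$ around the sign vector of $\theta$. By symmetry of the coordinates, $\langle\theta,y\rangle$ has mean at least $1-2D$. It is at most one, so it exceeds $1-2D-\eta$ with probability at least $\eta/2$. Lemma 2, applied to the uniform distribution on the cube, gives $\rho(m')\le1/(1-2D-\eta)$ for some $m'=e^{b(\log2-H(D))+o(b)}$. Letting $D$ approach $D(R)$ from either side, and $\eta\to0$, proves the claim. ∎

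## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[2] R. G. L. D'Oliveira, M. Médard, and P. Sadeghi, "Differential privacy for binary functions via randomized graph colorings," in *Proc. IEEE ISIT*, 2021.

[3] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard, "Optimal binary differential privacy via graphs," arXiv:2310.20486.

[4] Y. Gu, Z. Zhou, O. Günlü, R. G. L. D'Oliveira, P. Sadeghi, M. Médard, and R. F. Schaefer, "Generalized rainbow differential privacy," arXiv:2309.05871.

[5] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, vol. 41, 2012.

[6] M. Gupte and M. Sundararajan, "Universally optimal privacy mechanisms for minimax agents," in *Proc. PODS*, 2010.

[7] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar, "Unconditional differentially private mechanisms for linear queries," in *Proc. STOC*, 2012.

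[8] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *Proc. STOC*, 2020.

[9] K. Chatzikokolakis, D. Gebler, C. Palamidessi, and L. Xu, "Generalized bisimulation metrics," in *Proc. CONCUR*, 2014.

[10] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Math. J.*, vol. 36, 1989.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[12] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[13] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[14] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," in *Proc. STOC*, 2013.

[15] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, and A. T. Suresh, "Learning with user-level privacy," in *Proc. NeurIPS*, 2021.

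[16] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, vol. 14, 1995.

[17] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[19] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, Interscience, 1948.
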